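# A short convergence proof for the spectral projected gradient method in robust least square semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the convergence theorem of Li, Ma and Pong for the nonmonotone spectral projected gradient method, applied to the dual of a least square semidefinite program with ellipsoidal uncertainty. We give a short proof that uses only elementary properties of projections and needs no constraint qualification. For any dual feasible starting point, and any block stepsizes kept in a fixed compact interval of positive numbers, we show that the dual objective values tend to the primal optimal value, which is $+\infty$ exactly when the primal problem is infeasible. If the primal problem is feasible, then the whole sequence of primal iterates converges to its solution, even when the dual problem has no solution. This answers a question left open by those authors. We also give short proofs of their duality and sensitivity theorems, where dual attainment and the sensitivity bound keep their Slater-type assumptions.

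## 1 Introduction

Projecting a matrix onto a set defined by linear and semidefinite constraints is a basic task in the calibration of correlation matrices. It is often carried out through the dual problem, whose objective is smooth; see, for example, [7]. To allow for uncertain inequality constraints, Li, Ma and Pong [6] studied the problem

$$
\begin{aligned}
v:=\inf_{X\in\mathcal S^n}\ & f(X):=\tfrac12\|X-G\|_F^2\\
\text{s.t. }\ & \mathcal A(X)\le b\quad \forall(\mathcal A,b)\in\Upsilon,\\
& \mathcal B(X)=h,\quad X\succeq0,
\end{aligned}\tag{RSDP}
$$

where $G\in\mathcal S^n$, $h\in\mathbb R^p$, the map $\mathcal B:\mathcal S^n\to\mathbb R^p$ is linear, and

$$
\Upsilon=\Big\{(\mathcal A^{(0)},b^{(0)})+\sum_{k=1}^l w^k(\mathcal A^{(k)},b^{(k)}):\ \|w\|\le1\Big\}
$$

for given linear maps $\mathcal A^{(k)}:\mathcal S^n\to\mathbb R^m$ and vectors $b^{(k)}\in\mathbb R^m$. We set $v=+\infty$ if (RSDP) is infeasible.

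They maximize the dual function $\theta$ by a variant of the spectral projected gradient (SPG) method [1]. This produces dual iterates $z^t$, directions $d^t$ and primal iterates $X^t$. Their main result assumes the following condition.

**(CQ II)** For some $J\subseteq\{1,\dots,p\}$, the set $\{X\succeq0:(\mathcal B(X))_J=h_J\}$ is nonempty and compact.

Under this condition, [6, Theorem 5.1] makes two assertions.

1. If $\limsup\theta(z^t)<\infty$, then $d^t\to0$, $\{\theta(z^t)\}$ has a finite limit and $\{X^t\}$ is bounded. Each cluster point of $\{z^t\}$ solves the dual problem and yields the primal solution. If there is no such cluster point, each cluster point of $\{X^t\}$ is feasible.
2. If $\limsup\theta(z^t)=\infty$, then (RSDP) is infeasible.

Whether the cluster points of $\{X^t\}$ are optimal when $\{z^t\}$ has none is left open in [6, Remark 5.1(2)].

The proof in [6] is the only one we know. It uses a duality theorem obtained from minimax theory, two monotonicity properties of projections, and two quoted lemmas on line searches. It then propagates limits through the memory of the line search twice, once for $d^t$ and once for $\theta(z^t)$, with a compactness argument in between.

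We replace all of this by three short steps. First, the line search gives two scalar inequalities. Second, a convex combination of them shows that either $\theta(z^t)\to\infty$, or $\theta(z^t)$ converges and $\sum\|d^t\|^2<\infty$. Third, in the latter case $\|z^t\|=O(\sqrt t)$, while $\sqrt t\,\|d^t\|\to0$ along a subsequence, and this forces the primal-dual gap to vanish along that subsequence. No duality theorem or compactness assumption is needed, and the open question is settled by the same argument.

The first step is the usual Armijo estimate. The nonmonotone line search is due to Grippo, Lampariello and Lucidi [3], and its customary analysis is an induction on limits; see [5] for a modern version. Dai [2] analyzed it over blocks of iterations for unconstrained problems, and Wang, Liu and Yang [10] studied the SPG method without boundedness assumptions. The work closest to our second step is that of Jia and Wang [4, Proposition 5.1], from whom we take the idea of combining the two inequalities. Their estimate concerns a proximal gradient method and iterates in a bounded set, and its proof relies on the customary induction. In our setting it holds globally and replaces that induction. The third step is in the spirit of results showing that descent methods minimize a convex function even along unbounded iterates, such as [11]. Here we use it to construct the primal solution. None of these results is invoked in our proofs.

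We fix notation in Section 2 and derive the needed properties of $\theta$ in Section 3. Section 4 contains the main theorem and its proof. Section 5 treats the other two theorems of [6], and Section 6 concludes.

## 2 Notations and preliminaries

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, with the trace inner product and the norm $\|\cdot\|_F$, and $\mathcal S^n_+$ for the positive semidefinite cone. Vectors carry the Euclidean inner product and norm, and $*$ denotes the adjoint. The second-order cone is $\mathrm{SOC}_l=\{(x_0,\tilde x)\in\mathbb R\times\mathbb R^l:x_0\ge\|\tilde x\|\}$. The polar of a cone $\Omega$ is $\Omega^\circ=\{y:\langle y,x\rangle\le0\ \forall x\in\Omega\}$. Both $\mathcal S^n_+$ and $\mathrm{SOC}_l$ have their negatives as polars.

The projection $\bar x=\Pr_\Omega(x)$ onto a nonempty closed convex set $\Omega$ is continuous in $x$ and satisfies

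$$
\langle x-\bar x,\,y-\bar x\rangle\le0\quad\forall y\in\Omega.\tag{2.1}
$$

If $\Omega$ is a cone, taking $y=0$ and $y=2\bar x$ shows that

$$
x-\bar x\in\Omega^\circ\quad\text{and}\quad\langle x-\bar x,\bar x\rangle=0.\tag{2.2}
$$

## 3 Reformulation of RSDP and the dual function

The facts in this section are standard (cf. [6, 7]), and we prove them to keep the paper self-contained. For $i=1,\dots,m$, let $\mathcal P_i(X)=((\mathcal A^{(k)}(X))_i)_{k=0}^l$ and $q_i=(b_i^{(k)})_{k=0}^l$. Put

$$
\mathcal T(X)=(\mathcal P_1(X),\dots,\mathcal P_m(X),\mathcal B(X)),\quad c=(q_1,\dots,q_m,h),\quad \mathcal F=\mathrm{SOC}_l^m\times\mathbb R^p.
$$

Writing $\mathcal P_i(X)-q_i=(y_0,\tilde y)$, the $i$th robust inequality says that $y_0+\langle w,\tilde y\rangle\le0$ whenever $\|w\|\le1$, that is, $y_0+\|\tilde y\|\le0$. Hence

$$
X\text{ is feasible for (RSDP)}\iff X\succeq0\ \text{ and }\ \mathcal T(X)-c\in\mathcal F^\circ.\tag{3.1}
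$$

For $z=(s,\mu)\in\mathbb R^{m(l+1)}\times\mathbb R^p$, define

$$
X(z)=\Pr\nolimits_{\mathcal S^n_+}(G-\mathcal T^*z),\qquad \theta(z)=-\tfrac12\|X(z)\|_F^2+\tfrac12\|G\|_F^2-\langle z,c\rangle .
$$

The dual problem of [6] is

$$
\sup_{z\in\mathcal F}\ \theta(z).\tag{DSDP}
$$

We also write $\Lambda(X,z)=f(X)+\langle z,\mathcal T(X)-c\rangle$, and fix $L>0$ such that $\|\mathcal T^*u\|_F^2\le L\|u\|^2$ for all $u$.

**Lemma 3.1.** (Properties of the dual function) *The function $\theta$ is differentiable with $\nabla\theta(z)=\mathcal T(X(z))-c$. For all $z$ and $u$,*

$$
\theta(z)=f(X(z))+\langle z,\nabla\theta(z)\rangle,\tag{3.2}
$$

$$
\theta(z+u)\ge\theta(z)+\langle\nabla\theta(z),u\rangle-\tfrac L2\|u\|^2.\tag{3.3}
$$

*Moreover, if $z\in\mathcal F$ and $X$ is feasible for* (RSDP)*, then*

$$
\theta(z)+\tfrac12\|X-X(z)\|_F^2\le f(X).\tag{3.4}
$$

*In particular, $\theta\le v$ on $\mathcal F$.*

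*Proof.* Expanding the squares gives

$$
\Lambda(X,z)=\theta(z)+\tfrac12\|X-X(z)\|_F^2+\langle X,\,X(z)-(G-\mathcal T^*z)\rangle .
$$

By (2.2), the last term is nonnegative for $X\succeq0$ and zero for $X=X(z)$. Thus

$$
\Lambda(X(z),z)=\theta(z),\qquad \Lambda(X,z)\ge\theta(z)+\tfrac12\|X-X(z)\|_F^2\quad\forall X\succeq0.\tag{3.5}
$$

Together with (3.1), this gives (3.4). Next, let $g=\mathcal T(X(z))-c$ and $H=X(z+u)-X(z)$. By (3.5),

$$
\begin{aligned}
\theta(z+u)&=\Lambda(X(z+u),z)+\langle g,u\rangle+\langle\mathcal T^*u,H\rangle\\
&\ge\theta(z)+\langle g,u\rangle+\tfrac12\|H\|_F^2+\langle\mathcal T^*u,H\rangle\ \ge\ \theta(z)+\langle g,u\rangle-\tfrac L2\|u\|^2 .
\end{aligned}
$$

Also $\theta(z+u)\le\Lambda(X(z),z+u)=\theta(z)+\langle g,u\rangle$. Hence $\nabla\theta(z)=g$ and (3.3) holds, while (3.2) is the equality in (3.5). □

## 4 Algorithm

In this section, we state the method and prove the main theorem. The *blocks* of a vector $z=(s_1,\dots,s_m,\mu)$ are its components along the $m+1$ factors of $\mathcal F$.

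**Spectral projected gradient (SPG) method:**

1. **Start:** Fix $\beta,\sigma\in(0,1)$, $0<\underline\eta\le\bar\eta$, an integer $M\ge1$ and $z^0\in\mathcal F$.

2. **For** $t=0,1,\dots$

   (a) Choose a map $D_t$ that multiplies each block by its own stepsize in $[\underline\eta,\bar\eta]$. Set
   $$g^t=\nabla\theta(z^t),\qquad d^t=\Pr\nolimits_{\mathcal F}(z^t+D_tg^t)-z^t.$$

   (b) With $\phi_t=\min\{\theta(z^r):\max\{0,t+1-M\}\le r\le t\}$, let $\alpha_t$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which
   $$\theta(z^t+\alpha d^t)\ge\phi_t+\sigma\alpha\langle g^t,d^t\rangle .\tag{4.1}$$

   (c) Set $z^{t+1}=z^t+\alpha_td^t$.

   **End (for)**

In [6], the stepsizes equal $1$ at $t=0$ and are safeguarded spectral quotients afterwards. That method is therefore a special case, once $[\underline\eta,\bar\eta]$ is enlarged to contain $1$. Note that $z^t\in\mathcal F$ for all $t$ by convexity. We write $X^t=X(z^t)$.

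**Theorem 4.1.** (Convergence of the SPG method) *The SPG method is well defined, and $\theta(z^t)\to v$. In particular, the following statements hold.*

(i) *If $\limsup\theta(z^t)<\infty$, then* (RSDP) *has a unique solution $\bar X$, $\theta(z^t)$ converges to the finite value $f(\bar X)$, $\sum_t\|d^t\|^2<\infty$, and $X^t\to\bar X$. Every cluster point $\bar z$ of $\{z^t\}$ solves* (DSDP) *and satisfies $X(\bar z)=\bar X$.*

(ii) *If $\limsup\theta(z^t)=\infty$, then* (RSDP) *is infeasible.*

*Proof.* Write $\theta_t=\theta(z^t)$ and $\Delta_t=\langle g^t,d^t\rangle$.

*Step 1: two inequalities.* The projection onto $\mathcal F$ acts block by block. Applying (2.2) to each block and dividing by its stepsize, we obtain

$$
y^t:=g^t-D_t^{-1}d^t\in\mathcal F^\circ,\qquad\langle y^t,z^t+d^t\rangle=0.\tag{4.2}
$$

Hence $\langle y^t,d^t\rangle=-\langle y^t,z^t\rangle\ge0$, so that $\Delta_t\ge\langle D_t^{-1}d^t,d^t\rangle\ge\|d^t\|^2/\bar\eta$. With $K=L\bar\eta/2$, it follows from (3.3) that

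$$
\theta(z^t+\alpha d^t)\ge\theta_t+\alpha(1-K\alpha)\Delta_t\quad\forall\alpha\in[0,1].
$$

Since $\theta_t\ge\phi_t$, the test (4.1) holds whenever $K\alpha\le1-\sigma$. So $\alpha_t$ exists and $\sigma\alpha_t\ge\gamma:=\sigma\min\{1,\beta(1-\sigma)/K\}$. The test and the last display now give, respectively,

$$
\theta_{t+1}\ge\phi_t+\gamma\Delta_t\qquad\text{and}\qquad\theta_{t+1}\ge\theta_t-K\Delta_t.\tag{4.3}
$$

*Step 2: summability.* The sequence $\{\phi_t\}$ is nondecreasing, because $\phi_{t+1}\ge\min\{\phi_t,\theta_{t+1}\}=\phi_t$. Let $\kappa=\gamma/(\gamma+K)\in(0,1)$. Adding the inequalities (4.3) with weights $1-\kappa$ and $\kappa$ eliminates $\Delta_t$. At index $r$, this gives $\theta_{r+1}\ge\kappa\theta_r+(1-\kappa)\phi_r$, and hence

$$
\theta_{r+1}-\phi_t\ge\kappa(\theta_r-\phi_t)\quad\text{whenever }r\ge t.
$$

Thus $\theta_{t+j}-\phi_t\ge\kappa^{j-1}(\theta_{t+1}-\phi_t)\ge0$ for $j\ge1$. Since $\phi_{t+M}=\min_{1\le j\le M}\theta_{t+j}$, we conclude that

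$$
0\le\gamma\Delta_t\le\theta_{t+1}-\phi_t\le\kappa^{-M}(\phi_{t+M}-\phi_t).\tag{4.4}
$$

If $\phi_t\to\infty$, then $\theta_t\to\infty$, and (3.4) shows that (RSDP) is infeasible. In this case we are done. Otherwise, $\phi_t$ increases to a finite limit $\bar\theta$, and $\sum_t(\phi_{t+M}-\phi_t)\le M(\bar\theta-\phi_0)$ by telescoping. Then (4.4) yields

$$
\theta_t\to\bar\theta,\qquad\Delta_t\to0,\qquad S:=\sum_t\|d^t\|^2\le\bar\eta\sum_t\Delta_t<\infty .
$$

*Step 3: the primal solution.* By (3.2) and (4.2),

$$
f(X^t)-\theta_t=-\langle z^t,g^t\rangle=\Delta_t-\langle z^t+d^t,D_t^{-1}d^t\rangle.\tag{4.5}
$$

The Cauchy–Schwarz inequality gives

$$
\|z^t+d^t\|\le\|z^0\|+\sum_{r=0}^t\|d^r\|\le\|z^0\|+\sqrt{(t+1)S}.
$$

On the other hand, $\sqrt{t+1}\,\|d^t\|\to0$ along a subsequence, since $S<\infty$ and the harmonic series diverges. Along this subsequence, (4.5) shows that $f(X^t)\to\bar\theta$. As $f$ has bounded sublevel sets, a further subsequence of $\{X^t\}$ converges to some $\bar X\succeq0$ with $f(\bar X)=\bar\theta$.

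Passing to the limit in $y^t=\mathcal T(X^t)-c-D_t^{-1}d^t\in\mathcal F^\circ$, we see from (3.1) that $\bar X$ is feasible. Thus $\bar\theta\le v\le f(\bar X)=\bar\theta$, and $\bar X$ is optimal. It is the only solution because $f$ is strictly convex. Applying (3.4) along the whole sequence, we get

$$
\tfrac12\|X^t-\bar X\|_F^2\le v-\theta_t\to0 .
$$

Finally, if $\bar z$ is a cluster point of $\{z^t\}$, then $\bar z\in\mathcal F$, and continuity gives $X(\bar z)=\bar X$ and $\theta(\bar z)=v$. Since $\theta\le v$ on $\mathcal F$, the point $\bar z$ solves (DSDP). □

**Remark 4.1.** (Comparison with the original theorem) *Theorem 4.1 contains every assertion of* [6, Theorem 5.1]*, without assuming* **(CQ II)***. The conclusion $X^t\to\bar X$ answers the question in* [6, Remark 5.1(2)]*. The infeasibility certificate also follows: if a finite number $U$ bounds $f$ on the feasible set, then* (RSDP) *is infeasible if and only if $\theta(z^t)>U$ for some $t$. Under* **(CQ II)***, one may take $U$ to be the maximum of $f$ over the compact set in that condition.*

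The next example shows that the case left open in [6] does occur for correlation matrices.

**Example 4.1.** (Dual iterates without cluster points) *Let $n=3$ and $\Upsilon=\{(0,0)\}$, and impose $X_{11}=X_{22}=X_{33}=X_{12}=1$, so that* **(CQ II)** *holds. Let $G_{13}=G_{31}=1$ and $G_{23}=G_{32}=-1$, with all other entries zero. Every feasible $X$ has $X_{13}=X_{23}$, so $\bar X_{13}=\bar X_{23}=0$, and the kernel of $\bar X$ is spanned by $u=(1,-1,0)^T$.*

*Suppose that $X(z)=\bar X$ for some $z$. By* (2.2)*, the matrix $Z=\bar X-G+\mathcal T^*z$ is positive semidefinite and orthogonal to $\bar X$. It is then a multiple of $uu^T$, which contradicts $Z_{13}=-1$. By Theorem 4.1, we therefore have $\|z^t\|\to\infty$, and yet $X^t\to\bar X$.*

## 5 Duality and sensitivity analysis

In this section, we recover the two remaining theorems of [6]. Nothing here was used above. The first result contains [6, Theorem 4.1]. Its conclusions are classical for problems with a coercive objective (cf. [9, Sections 28 and 30]), but we can now obtain them from the algorithm.

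**Corollary 5.1.** (Duality) *We have $\sup_{\mathcal F}\theta=v$, and $X(\bar z)$ solves* (RSDP) *whenever $\bar z$ solves* (DSDP)*. The supremum is attained if some $X_0\succ0$ satisfies $\mathcal B(X_0)=h$ and $\mathcal A(X_0)<b$ for all $(\mathcal A,b)\in\Upsilon$.*

*Proof.* The equality follows from $\theta(z^t)\to v$ and $\theta\le v$ on $\mathcal F$. If $\bar z$ solves (DSDP), then $v=\theta(\bar z)$ is finite, and (3.4) with $X=\bar X$ gives $X(\bar z)=\bar X$.

Now let $X_0$ be as stated. Each $q_i-\mathcal P_i(X_0)$ is interior to $\mathrm{SOC}_l$. So there is $\epsilon>0$ such that $\langle z,\mathcal T(X_0)-c\rangle\le-\epsilon\|s\|$ for all $z=(s,\mu)\in\mathcal F$, and $X_0+H\succeq0$ whenever $\|H\|_F\le\epsilon$. Choosing $H$ in this ball to minimize $\langle\mathcal T^*z,H\rangle$, we obtain from (3.5) that

$$
\theta(z)\le\Lambda(X_0+H,z)\le\max_{\|H'\|_F\le\epsilon}f(X_0+H')-\epsilon\|s\|-\epsilon\|\mathcal T^*z\|_F\quad\forall z\in\mathcal F .
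$$

Hence, along the maximizing sequence $z^t=(s^t,\mu^t)$, both $s^t$ and $\mathcal B^*\mu^t$ are bounded. Since $h=\mathcal B(X_0)$, the function $\theta$ depends on $\mu$ only through $\mathcal B^*\mu$. Projecting $\mu^t$ onto $(\ker\mathcal B^*)^\perp$ therefore gives a bounded maximizing sequence, and any of its cluster points solves (DSDP). □

For the second result, let the *nominal problem* be (RSDP) with $\Upsilon$ replaced by $\{(\mathcal A^{(0)},b^{(0)})\}$. Let $\delta$ be the diameter of $\Upsilon$ in the norm $\|\mathcal A\|_2+\|b\|$, where $\|\cdot\|_2$ is the operator norm. The proof moves toward a strictly feasible point, a familiar device that also underlies Robinson's error bound [8].

**Proposition 5.1.** (Sensitivity analysis) *Suppose that $X_0\succeq0$, $\mathcal B(X_0)=h$ and $\xi:=\min_i(b^{(0)}-\mathcal A^{(0)}(X_0))_i>0$. Let $X^*$ solve the nominal problem, and put $R=\max\{1,\|X_0\|_F,\|X^*\|_F\}$. If $\delta\le\xi/R$, then* (RSDP) *is feasible and its solution $\bar X$ satisfies*

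$$
\|\bar X-X^*\|_F^2\le\frac{2R\,(f(X_0)-f(X^*))}{\xi}\,\delta .
$$

*Proof.* Let $\lambda=R\delta/\xi\in[0,1]$ and $X=(1-\lambda)X^*+\lambda X_0$. Then $\|X\|_F\le R$. For each $(\mathcal A,b)\in\Upsilon$ and each $i$,

$$
(\mathcal A(X)-b)_i\le(\mathcal A^{(0)}(X)-b^{(0)})_i+R\delta\le-\lambda\xi+R\delta=0,
$$

so $X$ is feasible for (RSDP). Moreover, $\bar X$ lies in the nominal feasible set, and $X^*$ is the projection of $G$ onto that set. Using (2.1), the optimality of $\bar X$ and the convexity of $f$ in turn, we obtain

$$
\tfrac12\|\bar X-X^*\|_F^2\le f(\bar X)-f(X^*)\le f(X)-f(X^*)\le\lambda\,(f(X_0)-f(X^*)).\qquad\square
$$

Letting $\delta\to0$ with the nominal data fixed gives the $O(\sqrt\delta)$ bound of [6, Theorem 3.1], now with an explicit constant.

## 6 Conclusion and future research

We have derived the convergence of the SPG method for (DSDP) from the two inequalities (4.3) and the identity (4.5), for stepsizes in a fixed compact interval of positive numbers. The argument needs no constraint qualification, and it shows that the primal iterates converge to the solution whenever (RSDP) is feasible. It gives no rate for this convergence. It would be interesting to find one when the dual problem has no solution, as in Example 4.1.
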